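# A telescoping proof that BEAT identifies the type of its user

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive interface has to learn what kind of user it faces, from observations that depend on its own choices. Ramamoorthy, Mahmud, Rosman and Kohli model this problem with a latent-type Markov decision process and propose a Bayesian algorithm, BEAT. Their main theorem says that the posterior odds of the true type against any distinguishable type diverge almost surely. We give a short, self-contained proof. The expected decrements of the square-root likelihood ratio telescope, which forces this ratio to zero along the informative steps, and the ratio does not move at any other step. The proof uses no martingale convergence theorem, maximal inequality, law of large numbers or entropy inequality. It covers every exploration schedule with divergent sum, allows zero transition probabilities, and also yields an explicit rate.

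## 1 Introduction

The best setting for a joystick, or for any other interface, depends on the skill of the person using it. That skill is hidden and must be inferred during use. The inference is complicated by the fact that two quite different users may behave identically under most settings.

Ramamoorthy et al. [1] treat skill as a latent *type* that determines the transitions of a Markov decision process (MDP). Their algorithm BEAT usually offers the user the set of actions that is best under the current posterior, and offers a random set with vanishing probability. Its guarantees rest on Theorem 1 of [1], which states that the posterior odds of the true type tend to infinity almost surely.

The aim of this paper is to prove that theorem as simply as possible. Let $Z_t$ be the square root of the likelihood ratio of a wrong type to the true type. Let $h_t$ be the squared Hellinger distance between their transition laws at step $t$. A one-line computation gives

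$$\mathbb{E}[Z_th_t]=\mathbb{E}Z_t-\mathbb{E}Z_{t+1}.$$

The right side telescopes, so $Z_th_t\to0$ almost surely. Exploration makes $h_t$ exceed a fixed positive number infinitely often, and $Z_t$ is constant in between. Hence $Z_t\to0$. Appendix A gives the details.

### 1.1 Related work

The argument in [1] expands the expected log-likelihood ratio into KL divergences and regroups them over prefix-free sets of histories. It then passes from expectations to almost sure divergence. Two of its steps are not justified as written. Its Claim 1 turns an event that occurs infinitely often into one that occurs by a deterministic deadline, and its Claim 3 infers $\Pr(g_t>M)=1$ from $\mathbb{E}g_t>M$. We keep its notion of a witness pair and its idea that exploration supplies infinitely many witnesses, but we use none of its claims.

We know of no published simplification of that argument. However, several classical methods can be adapted to prove the theorem, and these are the proper comparison. Each needs an exploration estimate like our Claim 1. They differ in what else they need.

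*Martingale convergence.* In adaptive control with finitely many parameters, one shows that the likelihood ratio converges by Doob's theorem, and then uses randomized controls to exclude a positive limit. See Borkar and Varaiya [2] and Doshi and Shreve [3]. This is the shortest earlier route that we know, but it imports the almost sure convergence, whose usual proof needs the upcrossing inequality. Our proof makes a one-step calculation of the same size as checking the supermartingale property, and then simply sums it.

*Hellinger products.* Taking square roots of likelihood ratios goes back to Kakutani [4]. His criterion was extended to dependent sequences by Kabanov, Liptser and Shiryaev [5]. Our one-step identity is standard in this literature, and also underlies the bounds of Vovk [6] and of Hutter and Muchnik [7, Lemma 4]. Multiplying the one-step factors gives a bound at each fixed time. For exploration probabilities of order $1/n$ these bounds need not be summable, so the usual passage to an almost sure limit calls on a maximal inequality or on Doob's theorem.

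*Counting informative steps.* Discarding the uninformative steps is an idea used by Fudenberg and Levine [8], who then apply their convergence theorem for active supermartingales. For MDPs with several environments, Bordais and Raskin [9] show that the belief in a wrong environment becomes small, with high probability, once enough distinguishing state-action pairs have been visited. One can also sort the observations by state-action pair and apply the strong law of large numbers. We need neither a time-changed process nor a concentration or limit theorem.

*Summable expectations.* The closest work in spirit is Hutter's martingale-free proof [10], following Solomonoff [11], that Bayesian predictions converge. It also obtains an almost sure limit from a summable series of expectations. To bound that series it uses a mixture distribution, the chain rule for relative entropy and an entropy inequality, none of which we need. Summing the drift of a nonnegative process is also familiar from Robbins and Siegmund [12].

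The ingredients of our proof are therefore classical. Our contribution is to combine them so that the convergence theorem can be dropped: the telescoping sum already controls the likelihood ratio at every step where it can change.

## 2 The Interaction Model

We follow the notation of [1]. The state space $\mathcal S$, the action space $\mathcal A$ and the set of types $\mathsf{Sk}$ are finite. A type $\tau$ specifies transition probabilities $T(s'|s,a;\tau)$. The collection $\mathsf{AS}$ is a partition of $\mathcal A$ into *action sets*. We write $V^\alpha_\tau$ for the best expected discounted reward that type $\tau$ can obtain from the initial state using only actions in $\alpha$.

The user has a fixed type $\tau^*$, unknown to the learner. When offered $\alpha$, she follows a stationary policy $\pi^*_\alpha:\mathcal S\to\alpha$ that attains $V^\alpha_{\tau^*}$. Thus at *step* $t=0,1,2,\dots$ the learner offers $\alpha_t$, the user plays $a_t=\pi^*_{\alpha_t}(s_t)$, and, given everything so far, $s_{t+1}$ has law $T(\cdot|s_t,a_t;\tau^*)$. An action set is *optimal* if it maximizes $V^\alpha_{\tau^*}$.

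## 3 Identifying the Type

We first recall the selection rule and the algorithm of [1], and then state the convergence results.

### 3.1 The Bayes Optimal Choice

Let $W$ be a prior with positive weight on each type. The likelihood of $\tau$ given the history $sa_{0:t}\triangleq s_0a_0\cdots a_{t-1}s_t$ is

$$L_t(\tau)\triangleq\prod_{i=0}^{t-1}T(s_{i+1}|s_i,a_i;\tau).$$

The Bayes optimal action set, with ties broken arbitrarily, is

$$\alpha_{BO}(sa_{0:t})\triangleq\arg\max_\alpha\sum_\tau L_t(\tau)W(\tau)V^\alpha_\tau .$$

### 3.2 The BEAT Algorithm

BEAT has a period $k\ge1$ and exploration probabilities $\epsilon_n\in[0,1]$ with $\sum_n\epsilon_n=\infty$ and $\epsilon_n\to0$. Step $0$ uses an arbitrary action set. For $n\ge0$, *block* $n$ consists of the steps $nk+1,\dots,(n+1)k$.

After observing $sa_{0:nk+1}$, the learner uses fresh randomness to select one action set for all of block $n$:

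- with probability $\epsilon_n$, a uniformly random member of $\mathsf{AS}$;
- otherwise, $\alpha_{BO}(sa_{0:nk+1})$.

Throughout, $\Pr$ and $\mathbb E$ refer to the resulting infinite run with true type $\tau^*$. Almost surely $L_t(\tau^*)>0$ for every $t$. A positive number divided by zero is read as $\infty$.

### 3.3 Convergence of BEAT

Fix a type $\tau$. Call $(s,a)$ a *witness pair* if $T(\cdot|s,a;\tau)\ne T(\cdot|s,a;\tau^*)$, and call $t$ a *witness step* if $(s_t,a_t)$ is a witness pair. The following is Theorem 1 of [1] (proof in Appendix A).

**Theorem 1.** *Suppose there are an action set $\bar\alpha$ and a number $\beta>0$ with the following property: from any state at which a block using $\bar\alpha$ can begin, $k$ steps of $\pi^*_{\bar\alpha}$ include a witness step with probability at least $\beta$. Then*

$$\lim_{t\to\infty}\frac{L_t(\tau^*)W(\tau^*)}{L_t(\tau)W(\tau)}=\infty\quad\text{almost surely.}\tag{1}$$

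No ergodicity is assumed, and the two transition laws may have different supports. Appendix A.1 discusses the wording of the hypothesis.

To state a rate, define the squared Hellinger distance

$$\begin{aligned}h(s,a)&\triangleq\frac12\sum_{s'}\Big(\sqrt{T(s'|s,a;\tau)}-\sqrt{T(s'|s,a;\tau^*)}\Big)^2\\&=1-\sum_{s'}\sqrt{T(s'|s,a;\tau)\,T(s'|s,a;\tau^*)}.\end{aligned}\tag{2}$$

It is positive exactly on the witness pairs. Let $h_{\min}>0$ be its minimum over these finitely many pairs, and put $c\triangleq\beta/|\mathsf{AS}|$.

**Corollary 1.** *Under the hypothesis of Theorem 1, for all $x>0$, $n\ge0$ and $t>nk$,*

$$\Pr\left(\frac{L_t(\tau^*)W(\tau^*)}{L_t(\tau)W(\tau)}\le x\right)\le\sqrt{\frac{xW(\tau)}{W(\tau^*)}}\;\exp\Big(-c\,h_{\min}\sum_{j<n}\epsilon_j\Big).$$

So the chance that the odds are still small decays exponentially in the accumulated exploration. This bound has a different form from the rates in Corollary 1 and Theorem 3 of [1], which we neither use nor claim. Finally, we recover Theorem 2 of [1].

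**Theorem 2.** *If the hypothesis of Theorem 1 holds for every $\tau\ne\tau^*$, then $\Pr(\alpha_t\text{ is optimal})\to1$.*

## 4 Conclusions

The consistency of BEAT follows from an exploration estimate and a telescoping sum. The algorithm enters only through the estimate. In particular, the proof of Theorem 1 uses neither $\epsilon_n\to0$ nor the Bayes optimal rule, so it applies unchanged to any learner that explores at least as often.

## A Proofs

Write

$$Z_t\triangleq\sqrt{L_t(\tau)/L_t(\tau^*)},\qquad h_t\triangleq h(s_t,a_t).$$

Then $Z_0=1$, and each $Z_t$ takes finitely many values, so it is integrable. The conclusion (1) is equivalent to $Z_t\to0$ almost surely.

The proof has two claims. The first says that witness steps never stop. The second makes $Z_t$ small at those steps.

*Proof of Theorem 1.*

**Claim 1.** *Almost surely there are infinitely many witness steps.*

*Proof.* Let $B_n$ be the event that block $n$ contains a witness step. Whatever the past, this block uses $\bar\alpha$ with probability at least $\epsilon_n/|\mathsf{AS}|$. The hypothesis therefore gives

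$$\Pr(B_n\mid sa_{0:nk+1})\ge c\,\epsilon_n.\tag{3}$$

By conditioning on one block at a time, the probability that none of $B_m,B_{m+1},\dots$ occurs is at most

$$\prod_{n\ge m}(1-c\,\epsilon_n)\le\exp\Big(-c\sum_{n\ge m}\epsilon_n\Big)=0.$$

Take the union over $m$. □

**Claim 2.** *Almost surely $Z_th_t\to0$.*

*Proof.* Condition on $sa_{0:t}$ and $a_t$, and write $p=T(\cdot|s_t,a_t;\tau^*)$ and $q=T(\cdot|s_t,a_t;\tau)$. By (2),

$$\mathbb E[Z_{t+1}\mid sa_{0:t},a_t]=Z_t\sum_{s':\,p(s')>0}p(s')\sqrt{\frac{q(s')}{p(s')}}=Z_t(1-h_t).$$

Taking expectations,

$$\mathbb E[Z_th_t]=\mathbb EZ_t-\mathbb EZ_{t+1}.\tag{4}$$

Since $Z_t$ and $h_t$ are nonnegative, summing over $t$ gives $\mathbb E\sum_tZ_th_t\le\mathbb EZ_0=1$. So the series $\sum_tZ_th_t$ is almost surely finite, and its terms tend to zero. □

Now take a run on which both claims hold. Given $t$, let $u\ge t$ be the first witness step at or after $t$. Every step that is not a witness step multiplies the two likelihoods by the same number, so $Z_t=Z_u$. Hence

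$$Z_t=Z_u\le\frac{Z_uh_u}{h_{\min}}\longrightarrow0\qquad\text{as }t\to\infty,$$

which proves the theorem. □

*Proof of Corollary 1.* On $B_j$, the first witness step $u$ of block $j$ satisfies $Z_uh_u\ge h_{\min}Z_{jk+1}$. The variable $Z_{jk+1}$ is determined by $sa_{0:jk+1}$. Summing (4) over block $j$ and applying (3), we obtain

$$\mathbb EZ_{jk+1}-\mathbb EZ_{(j+1)k+1}\ \ge\ h_{\min}\,\mathbb E[Z_{jk+1}I_{B_j}]\ \ge\ c\,h_{\min}\,\epsilon_j\,\mathbb EZ_{jk+1}.$$

By (4), $\mathbb EZ_t$ is nonincreasing and at most $1$. So for $t>nk$,

$$\mathbb EZ_t\le\prod_{j<n}(1-c\,h_{\min}\epsilon_j)\le\exp\Big(-c\,h_{\min}\sum_{j<n}\epsilon_j\Big).$$

The event in the corollary is $Z_t\ge\sqrt{W(\tau^*)/(xW(\tau))}$, and Markov's inequality gives the result. □

*Proof of Theorem 2.* There are finitely many types, so by Theorem 1 the normalized posterior of $\tau^*$ tends to $1$ almost surely. For each of the finitely many $\alpha$, the posterior mean of $V^\alpha_\tau$ then tends to $V^\alpha_{\tau^*}$. Hence, almost surely, $\alpha_{BO}(sa_{0:t})$ is optimal for all large $t$. For $t$ in block $n$,

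$$\Pr(\alpha_t\text{ is not optimal})\le\epsilon_n+\Pr\big(\alpha_{BO}(sa_{0:nk+1})\text{ is not optimal}\big),$$

and both terms tend to zero. □

### A.1 Remarks on the Hypothesis of Theorem 1

In [1] the hypothesis is phrased in terms of "any length $k$ path" of $\pi^*_{\bar\alpha}$. We have made two conventions explicit. The path may start wherever a block can start, and the witness must be one of the $k$ state-action pairs actually played.

The theorem is false if either convention is dropped. Take $k=1$, $\epsilon_n=1/(n+1)$, states $x,y$, initial state $y$, types $\tau^*,\tau$, and action sets $\{a\},\{b\}$.

- Action $b$ pays $1$ and always leads to $x$.
- Action $a$ pays $0$ and leads from $x$ to $y$. From $y$ it stays at $y$ with probability $1/2$ under $\tau^*$ and $1/3$ under $\tau$, and otherwise leads to $x$.

The only witness pair is $(y,a)$. With $\bar\alpha=\{a\}$, the one-step path from the initial state plays this pair, and every one-step path has $y$ as an endpoint. So both weakened hypotheses hold with $\beta=1$.

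However, the Bayes optimal set is always $\{b\}$. A witness at step $t\ge2$ therefore requires two consecutive explorations, and has probability at most $1/(t(t-1))$. These probabilities are summable. Almost surely there are only finitely many witness steps, and the odds settle at a finite value.

Nothing else in the proof depends on how the hypothesis is phrased. Claim 2 holds for any rule that selects actions from the past, and the last paragraph of the proof applies to each run separately. Conversely, on a run with finitely many witness steps the odds are eventually constant. Thus, for any such rule and outside a null set, the odds diverge *if and only if* there are infinitely many witness steps or some observed transition is impossible under $\tau$.
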